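# Manipulation-Proof Scoring Rules for Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an expert who forecasts repeatedly in a world that responds, in an unknown and arbitrary way, to all forecasts and outcomes so far. We construct a bounded scoring rule under which every honest steady state earns exactly the same reward and every dishonest one earns strictly less. The rule sees one outcome per forecast and audits a random number $N$ of recent rounds. We determine how much of the past is needed: a distribution for $N$ supports an incentive-compatible rule if and only if $\liminf_m \mathbb E[\min(N,m)]/\ln m>0$. We also show that, at a given depth of auditing, the largest cost that can be imposed on a constant misreport is the Kullback–Leibler divergence, with a sharp constant.

## 1 Introduction

Forecasts of inflation, traffic and epidemics change the events that they describe. An expert who is paid for accuracy, whether a person or a learning system, can therefore earn more by making the world easier to predict.

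Chan (2022) showed that strictly proper scoring rules reward such manipulation, and that a fixed salary combined with an audit does not. The expected cost of that audit is a divergence between the forecast and the true probability. As Chan points out, this presupposes knowledge of the quantity that the user wanted to learn, and it is unclear how to impose such a cost on an algorithm.

Later work suggests that the difficulty is fundamental. With three outcomes, no proper scoring rule makes optimal forecasts arbitrarily accurate, even if the response of the world is Lipschitz (Oesterheld et al., 2023). The known remedies need something extra: forecasts that are sometimes hidden (Armstrong and O'Rorke, 2017), a second expert with the same knowledge (Hudson, 2025), or an unbiased estimate of a divergence, computed from independent draws from the induced distribution (Boeken et al., 2025).

We ask what can be done with only a track record. There is one expert, every forecast is published, and every forecast is followed by one outcome. The world may remember everything, so no two outcomes need be independent or identically distributed. An audit is an inspection of the last few rounds of the record. For any finite number of outcomes, we prove the following.

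**(1) An explicit bounded audit makes the expert strictly prefer honest steady states and leaves it exactly indifferent among them** (Theorem 3). Without stationarity, the guarantee holds on every window of $T$ rounds up to an additive $O(\log T)$. Exact incentives are impossible for finite horizons and for discounted rewards (Proposition 1).

**(2) Bounded audits that read $N$ rounds can be incentive-compatible if and only if $\mathbb E[\min(N,m)]$ grows at least logarithmically in $m$** (Theorem 5). Tails $\Pr(N>n)$ of order $1/n$ suffice, and tails of order $o(1/n)$ do not.

**(3) The largest audit cost that can be implemented is the Kullback–Leibler divergence**, multiplied by that rate of growth and by the range of the payments (Theorems 2 and 6).

## 2 Formal Model

We first describe the world and the audit, and then define two standards of incentive-compatibility.

### 2.1 Performativity with Memory

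There are $d\ge2$ outcomes, which we identify with the vertices of the probability simplex $\Delta\subset\mathbb R^d$. We write $p(y)$ for the probability that $p\in\Delta$ gives to the outcome $y$. Norms are Euclidean, and $\mathrm{KL}$ uses natural logarithms.

In round $t$ the expert announces $p_t\in\Delta$ and an outcome $y_t$ occurs. The *record* is
$$x_t=(\dots,(p_{t-1},y_{t-1}),(p_t,y_t)).$$
If play begins in round 1, the earlier entries are filled in arbitrarily. Records form a compact metrizable space in the product topology.

A *world* is a Borel map $\phi$, unknown to the user, and $y_t$ is drawn from
$$q_t=\phi(x_{t-1},p_t)\in\Delta .$$
A *policy* draws $p_t$ from a distribution that depends on $x_{t-1}$. Every law on sequences of rounds arises from some world and policy. Hidden states and hidden actions are therefore covered by conditioning on the record. The drift and reversion models of Chan (2022) are continuous worlds that ignore $x_{t-1}$.

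Following Oesterheld et al. (2023), a forecast is *honest* if $p_t=q_t$, so that it is correct once it has been announced. A *steady state* of $\phi$ is a stationary law $Q$ on sequences of rounds with $\mathbb E_Q[y_0\mid x_{-1},p_0]=\phi(x_{-1},p_0)$. A stationary law is *honest* if
$$\mathbb E_Q[y_0\mid x_{-1},p_0]=p_0\quad\text{almost surely.}$$
Every continuous world has an honest policy and an honest steady state (Lemma 1 in the Appendix). We write $P_{a,q}$ for the stationary law in which every forecast is $a$ and the outcomes are i.i.d. with law $q$.

### 2.2 Auditing

After each round, an *audit* draws a private seed $\xi$ and reads the record $x$ backwards. It stops after $N(\xi,x)\ge1$ rounds and pays $R(\xi,x)\in[R_-,R_+]$. Both functions are measurable, and neither changes if the unread rounds change. The decision to stop may depend on what has been read. We require $N<\infty$ almost surely for each $x$, and we put $D=R_+-R_-$.

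The *score* is the expected payment $f(x)=\mathbb E_\xi R(\xi,x)$. Classical bounded scoring rules are the case $N=1$. If $x$ and $x'$ agree in their last $n$ rounds, then
$$|f(x)-f(x')|\le D\,\Pr\nolimits_\xi(N(\xi,x)>n).\tag{1}$$

### 2.3 Expected Reward

The reward per round under a stationary law is $r(Q)=\mathbb E_Qf(x_0)$. We abbreviate $r(P_{a,q})$ to $r(a,q)$.

**Definition 1.** An audit is *incentive-compatible* if, in every continuous world, each dishonest steady state earns strictly less than some honest steady state of that world.

**Definition 2.** An audit is *manipulation-proof* if there is a constant $v$ such that $r(Q)\le v$ for every stationary law $Q$, with equality if and only if $Q$ is honest.

The first standard asks only that an optimizing expert be honest. The second implies the first. It also says that an honest expert gains nothing by choosing one self-fulfilling prophecy over another, or by replacing the world with a different one. Our negative results use the first standard and our constructions meet the second.

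## 3 Finite-Horizon and Discounted Scores are not Incentive-compatible

We begin by explaining why the definitions concern steady states. In this section only, a world may also depend on $t$.

**Proposition 1.** *Let the total payment be a bounded Borel function of rounds $1,\dots,T$, or a discounted sum $\sum_{t\ge1}\gamma^tR_t$, where $0<\gamma<1$ and the $R_t$ are uniformly bounded Borel functions of rounds $1,\dots,t$. Then in some continuous world, a dishonest policy earns at least as much as every honest policy.*

*Proof.* Suppose not. Let $a$ be the uniform distribution, and let $v$ be the expected payment under $P_{a,a}$. Consider the worlds
$$\phi_\varepsilon(x,p)=(1-\varepsilon)p+\varepsilon a.\tag{2}$$
For $\varepsilon>0$ the only honest forecast is $a$, so every policy earns at most $v$ in $\phi_\varepsilon$. Under a fixed policy, the laws of the first $n$ rounds in $\phi_\varepsilon$ and $\phi_0$ are within $n\varepsilon$ in total variation. Hence every policy earns at most $v$ in $\phi_0$. A policy that is honest in some world generates the same law there as in $\phi_0$. So honest policies earn at most $v$ in every world.

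Now fix a sequence of outcomes and take the world that produces it with certainty. Always forecasting $a$ is dishonest there, so it earns strictly less than $v$. Averaging over uniformly random sequences gives $v<v$. ∎

The proof writes an honest process as a mixture of dishonest ones. Among stationary laws this step fails, because an i.i.d. process is ergodic.

## 4 Bounds on the Cost that an Audit can Impose

We next show that an audit can punish a misreport only by looking far back. For $a$ in the interior of $\Delta$, define the *depth* of an audit by
$$\kappa(a)=D\cdot\liminf_{m\to\infty}\frac{\mathbb E_{P_{a,a}}[\min(N,m)]}{\ln m}.$$
Depth is measured on an honest i.i.d. record. The audit may read as much as it likes on suspicious records.

We use the following notation. Let $w$ be a string of $n$ rounds. For an audit begun at the $i$th round of $w$, the event $N\le i$ and the payment on that event depend only on $w$ and $\xi$. Summing over these $n$ audits, put
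$$F^\pm(w)=\sum_{i=1}^n\mathbb E_\xi\big[R\,\mathbf 1\{N\le i\}+R_\pm\mathbf 1\{N>i\}\big].$$
Whatever precedes $w$, the total score during $w$ lies in $[F^-(w),F^+(w)]$. If $w$ consists of $n$ consecutive rounds of a stationary law $Q$, then $\mathbb E[F^+-F^-]=D\sum_{i\le n}\Pr_Q(N>i)=o(n)$. Therefore
$$\mathbb E_QF^\pm(w)=n\,r(Q)+o(n).\tag{3}$$

**Theorem 2.** *For every incentive-compatible audit, every interior $a$ and every $q\ne a$,*
$$0<r(a,a)-r(a,q)\le\kappa(a)\,\mathrm{KL}(q\|a).$$

In particular, no audit with a finite expected look-back is incentive-compatible. Neither is any audit with $\Pr(N>n)=o(1/n)$.

*Proof.* Lemma 2 in the Appendix gives the first inequality. It also gives
$$r(Q)\le r(a,a)\quad\text{for every stationary $Q$ whose forecasts all equal $a$.}\tag{4}$$
The rest of the proof uses only (4). The idea is that an honest record contains stretches that look as if they were drawn from $q$, and deleting them must not be profitable.

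All forecasts below equal $a$. Subtract a constant from the payments so that $r(a,a)=0$. By (1), $f$ is continuous on records with forecast $a$. The limit points of the empirical measures of any sequence are stationary. So (4) implies that the average score along *every* sequence of outcomes has limit superior at most 0.

Let $h=\mathrm{KL}(q\|a)$ and $\varepsilon>0$. For large $m$, put $k=\lfloor\ln m/(h+2\varepsilon)\rfloor$ and
$$E_k=\{w:\ q^{\otimes k}(w)\le e^{k(h+\varepsilon)}a^{\otimes k}(w)\}.$$
The law of large numbers gives $q^{\otimes k}(E_k)\to1$.

Draw outcomes i.i.d. from $a$ and cut them into blocks of length $k$. Independently mark each block $w$ with probability
$$\mathbf 1\{w\in E_k\}\,e^{-k(h+\varepsilon)}\,q^{\otimes k}(w)/a^{\otimes k}(w).$$
A block is then marked with probability $\lambda=e^{-k(h+\varepsilon)}q^{\otimes k}(E_k)\in(0,1)$, and a marked block has law $q^{\otimes k}(\cdot\mid E_k)$. Write the sequence as $U_1V_1U_2V_2\cdots$, where the $V_i$ are the marked blocks. The pairs $(U_i,V_i)$ are i.i.d., and $0<\mathbb E|U|<\infty$.

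By the ergodic theorem, the average score along this sequence tends to 0. Along $U_1U_2\cdots$, its limit superior is at most 0. Applying the strong law of large numbers to each sequence gives
$$\mathbb EF^+(U)+\mathbb EF^+(V)\ge0,\qquad \mathbb EF^-(U)\le0 .$$
By (3) and $q^{\otimes k}(E_k)\to1$, we have $\mathbb EF^+(V)=k\,r(a,q)+o(k)$. Hence
$$-k\,r(a,q)\le\mathbb E[F^+(U)-F^-(U)]+o(k).$$

The string $U_1$ is an initial segment of an i.i.d. sequence with law $a$. Its $i$th round thus contributes at most $D\min\{\Pr(|U|\ge i),\Pr_{P_{a,a}}(N>i)\}$ to the expectation on the right. Summing over $i$,
$$\mathbb E[F^+(U)-F^-(U)]\le D\,\mathbb E_{P_{a,a}}[\min(N,m)]+D\,\mathbb E(|U|-m)_+ .$$
Since $|U|/k$ is geometric, $\mathbb E(|U|-m)_+\le(k/\lambda)(1-\lambda)^{\lfloor m/k\rfloor}$. This tends to 0, because $\lambda m\ge e^{k\varepsilon}/2$ for large $m$. Dividing by $k$ and taking the limit inferior gives $-r(a,q)\le\kappa(a)(h+2\varepsilon)$. Let $\varepsilon\to0$. ∎

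## 5 A Scoring Rule that is Manipulation-proof

A calibration test sometimes fails an honest expert by chance. That chance depends on the world, so a penalty for failing is a reason to steer. Our rule imposes such penalties and then refunds them at longer time scales. In expectation, an honest expert is refunded in full and a dishonest one is not.

### 5.1 The Rule

For $k\ge0$, let $c^k_t=(p_{t-k},y_{t-k},\dots,p_{t-1},y_{t-1},p_t)$ be the *context* of round $t$. For an interval of rounds $I$, define the kernel calibration statistics
$$Z_k(I)=\frac1{|I|}\sum_{t,u\in I}e^{-\|c^k_t-c^k_u\|^2}\langle y_t-p_t,\;y_u-p_u\rangle,\qquad Z(I)=\sum_{k\ge0}2^{-k-1}Z_k(I).$$
Let $\Phi$ be the feature map of the Gaussian kernel, which has unit norm, and put $e^k_t=\Phi(c^k_t)\otimes(y_t-p_t)$. Then $Z_k(I)=\|\sum_{t\in I}e^k_t\|^2/|I|$.

A *block* is any interval whose length is a power of two. Each block has a *debt* $s_k(I)$ and an *increment* $\delta_k(I)$. For a single round, both equal $Z_k(I)/84$. For a block with halves $I'$ and $I''$,
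$$s_k(I)=\max\Big\{s_k(I')+s_k(I'')-1,\ \min\big(3,Z_k(I)/84\big)\Big\},$$
$$\delta_k(I)=s_k(I)-s_k(I')-s_k(I'').$$
Debts are nonnegative, and increments lie in $[-1,3]$.

> **The audit.** Draw $J$ and $K$ independently, each equal to $i\ge0$ with probability $2^{-i-1}$. Let $I$ be the last $2^J$ rounds. Pay $-\delta_K(I)$.

The payment lies in $[-3,1]$. The audit reads $N=2^J+K$ rounds, so $\Pr(N>n)\le4/n$. Its score $f^*$ is continuous, being a uniform limit of continuous functions.

### 5.2 Guarantees

**Theorem 3.** *Let $W$ be any interval of $T$ rounds, and let $\Lambda=\log_2T+2$.*

*(a) On every record,*
$$\sum_{t\in W}f^*(x_t)\le\frac\Lambda2-\frac{Z(W)}{5040}.$$

*(b) In every world and under every policy,*
$$\mathbb E\sum_{t\in W}f^*(x_t)\ge-2\Lambda-\frac12\,\mathbb E\sum_{t\in W}\mathrm{KL}(q_t\|p_t).$$
*If the forecasts in $W$ are honest, then for each $u>0$ the total score is at least $-2\Lambda-u$ with probability at least $1-16^{-u}$.*

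*(c) The audit is manipulation-proof with $v=0$. For every stationary $Q$,*
$$-\frac12\,\mathbb E_Q\mathrm{KL}(q_0\|p_0)\le r(Q)\le-\frac1{5040}\sum_{k\ge0}2^{-k-1}\|\mathbb E_Qe^k_0\|^2 .$$

*Proof.* We show that the total score telescopes to the debts of a few blocks. By definition,
$$\sum_{t\in W}f^*(x_t)=-\frac12\,\mathbb E_K\sum_{I\text{ ends in }W}\frac{\delta_K(I)}{|I|}=-\frac{X+Y}2 ,$$
where $X$ collects the blocks contained in $W$ and $Y$ collects the others. For each $j\ge1$, at most $\min(T,2^j)$ blocks of length $2^j$ contribute to $Y$. Since $\sum_{j\ge1}2^{-j}\min(T,2^j)\le\Lambda$, we have $-\Lambda\le Y\le3\Lambda$.

Draw $\theta$ uniformly from $\{1,\dots,2^T\}$. Call a block $I$ *aligned* if its last round is congruent to $\theta$ modulo $|I|$. A block $I\subseteq W$ is aligned with probability $1/|I|$. Two aligned blocks are nested or disjoint, and the halves of an aligned block are aligned.

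The maximal aligned blocks inside $W$ form a partition $\Pi_\theta$ of $W$. The aligned parent of such a block contains one of the two rounds adjacent to $W$. So $\Pi_\theta$ has at most two blocks of each length, and $|\Pi_\theta|\le2\Lambda$. The increments of the aligned blocks inside $I\in\Pi_\theta$ sum to $s_K(I)$. Therefore
$$X=\mathbb E_{K,\theta}\sum_{I\in\Pi_\theta}s_K(I).$$

For (a), Lemma 3 gives $s_k(I)\ge Z_k(I)/2520$. The Cauchy–Schwarz inequality gives $\sum_{I\in\Pi_\theta}Z_k(I)\ge Z_k(W)$. Hence $X\ge Z(W)/2520$, as required.

For (b), suppose first that the forecasts in $W$ are honest. Apply Lemma 4 to the blocks of $\Pi_\theta$ one at a time, and then use Jensen's inequality in $(K,\theta)$. This gives
$$\mathbb E\,4^X\le\mathbb E_\theta2^{|\Pi_\theta|}\le4^\Lambda .$$
The tail bound follows from Markov's inequality and $Y\le3\Lambda$.

In general, compare the actual law with the law that has the same past before $W$ and the same policy, but draws $y_t$ from $p_t$ for $t\in W$. By the chain rule, their relative entropy is $H=\mathbb E\sum_{t\in W}\mathrm{KL}(q_t\|p_t)$. The second law is honest on $W$, so the Donsker–Varadhan inequality gives $(\ln4)\,\mathbb EX\le H+\Lambda\ln4$. This proves (b).

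For (c), stationarity and Jensen's inequality give $\mathbb E_QZ_k(W)\ge T\|\mathbb E_Qe_0^k\|^2$. Take expectations in (a), divide (a) and (b) by $T$, and let $T\to\infty$. This yields the displayed bounds. Thus $r(Q)\le0$, with equality when $Q$ is honest.

Conversely, suppose that $r(Q)=0$, so that $\mathbb E_Qe^k_0=0$ for all $k$. For each $k$ and each coordinate $i$, the signed measure $\nu(\cdot)=\mathbb E_Q[(y_0-p_0)_i\mathbf 1\{c_0^k\in\cdot\}]$ satisfies
$$\iint e^{-\|c-c'\|^2}\,d\nu(c)\,d\nu(c')=0.$$
This integral is a positive multiple of $\int|\hat\nu(\omega)|^2e^{-\|\omega\|^2/4}d\omega$, so $\nu=0$. Hence $\mathbb E_Q[y_0\mid c_0^k]=p_0$ for all $k$. By martingale convergence, $Q$ is honest. ∎

### 5.3 Consequences

**Does the rule supply the audit cost of Chan (2022)?** In the drift model, $\phi(x,\hat p)=\alpha\hat p+(1-\alpha)p$. For $\alpha<1$, the only honest steady state always reports the undisturbed probability $p$. By Theorem 3(c), a constant report $\hat p$ costs at least $(1-\alpha)^2\|\hat p-p\|^2/10080$ per round. The user obtains a quadratic audit cost without knowing $p$, $\alpha$ or the form of the model. Since $f^*$ is a function of the record, it can serve as the reward of an algorithm.

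**What does an optimizing expert do?** Experts with long finite horizons are nearly honest. Because the score leaves honest steady states tied, the user's own utility can choose among them.

**Corollary 4.** *Let $\phi$ be a continuous world, and use the score $f^*$.*

*(a) Let the policy $\pi_T$ maximize the expected total score of rounds $1,\dots,T$ up to $o(T)$. Then $\frac1T\mathbb E_{\pi_T}\sum_{t=1}^T\|q_t-p_t\|^2\to0$.*

*(b) Let $u$ be a continuous utility on records, and let $Q_\lambda$ maximize $\mathbb E_Qu+\lambda r(Q)$ over steady states. As $\lambda\to\infty$, every limit point of $Q_\lambda$ is honest and maximizes $\mathbb E_Qu$ among honest steady states.*

*Proof.* For (a), an honest policy exists, so Theorem 3 shows that the expected average score of $\pi_T$ tends to 0. Let $Q_T$ be the law of the record at a uniformly random time in $\{1,\dots,T\}$. By Lemma 1, each limit point is a steady state. It has reward 0, so it is honest. The claim follows from compactness and the continuity of $\|\phi(x_{-1},p_0)-p_0\|^2$.

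For (b), comparison with any honest steady state $Q$ gives $\mathbb E_{Q_\lambda}u\ge\mathbb E_Qu$ and $r(Q_\lambda)\ge-2\|u\|_\infty/\lambda$. Steady states form a compact set, and we pass to the limit. ∎

**Can the logarithm in Theorem 3 be removed?** It cannot, even with rewards that depend on time and on the whole past. Suppose that, for some $c>0$ and $L\ge0$, the rewards in each window $W\subseteq\{1,\dots,T\}$ sum to at most $L-cZ(W)$. Suppose also that honest forecasts of a fair coin earn at least $-L$ in expectation over the $T$ rounds.

Take $\lfloor T/k\rfloor$ disjoint intervals of length $k=\lfloor\frac12\log_2T\rfloor$, and let $n$ count those containing only heads. Each such interval has $Z\ge k/4$, and $\mathbb En\ge1$ for large $T$. These intervals and the gaps around them form at most $2n+1$ windows. Hence $-L\le(2\mathbb En+1)L-ck\,\mathbb En/4$, which gives $L\ge ck/16$.

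**Can audits be short on average?** With bounded payments, Theorem 2 says no. Mildly unbounded payments suffice. Draw $J=j$ with probability proportional to $2^{-j}(j+1)^{-2}$, and multiply the payment by $(J+1)^2$. The score is then a positive multiple of $f^*$, the expected look-back is finite, and the payment has finite moments of every order.

## 6 The Bounds are Attained

We now show that Theorem 2 is the only obstruction and that its constant is sharp. Let $M$ be a random positive integer. An audit has *look-back at most $M$* if $\Pr_\xi(N(\xi,x)>n)\le\Pr(M>n)$ for all $x$ and $n$.

**Theorem 5.** *The following are equivalent.*

1. *Some audit with look-back at most $M$ is incentive-compatible.*
2. *Some audit with look-back at most $M$ is manipulation-proof.*
3. $\liminf_{m\to\infty}\mathbb E[\min(M,m)]/\ln m>0$.

*Proof.* Statement 2 implies statement 1 by Lemma 1, and statement 1 implies statement 3 by Theorem 2. Assume statement 3. We turn the law of $M$ into a schedule of refunds and apply Lemma 5, which is a version of the debt recursion for arbitrary schedules.

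*The schedule.* For $j\ge1$, put
$$\tau_j=\Pr(M\ge2^{j+1}),\qquad\tau'_j=\min(\tau_j,j2^{-j}),\qquad\beta_j=2^j(\tau_j-\tau_{j+1}+\tau'_j-\tau'_{j+1}).$$
Statement 3 makes $M$ unbounded, so $\tau_j>0$. Both $\tau_j$ and $\tau'_j$ are nonincreasing and tend to 0. Hence $\beta_j\ge0$ and
$$\sum_{i\ge j}2^{-i}\beta_i\le2\tau_j.\tag{5}$$

Let $S_j=\sum_{i<j}2^i(\tau_i-\tau_{i+1})$. We have $\mathbb E\min(M,2^{j+1})\le4+4S_j+2^{j+1}\tau_j$. So there is $c\in(0,1]$ with $S_j+2^j\tau_j\ge cj$ for all large $j$. For those $j$,
$$\sum_{i<2j}\beta_i\ \ge\ S_j+2^j(\tau'_j-\tau'_{2j})\ \ge\ S_j+\min(2^j\tau_j,j)-1\ \ge\ cj-1 .$$
We can therefore choose constants $C$ and $j_*$ such that $b_j=C\beta_j$ satisfies $B_j:=\sum_{i\le j}b_i\ge2j$ for all $j\ge j_*$. By (5), $\sum_j2^{-j}b_j<\infty$, and so $2^{-j}B_j\to0$.

*The tests.* Consider the countably many bets
$$w_t=1+\langle\psi(c^k_t),y_t-p_t\rangle,$$
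where $k\ge0$ and $\psi$ is a polynomial map with rational coefficients and norm at most $1/4$ on contexts. Under an honest law, $\mathbb E[w_t\mid x_{t-1},p_t]=1$.

If $Q$ is dishonest, then $\mathbb E_Q[y_0-p_0\mid c_0^k]$ is nonzero for some $k$. By density of polynomials, some $\psi$ has $\mathbb E_Q\langle\psi(c^k_0),y_0-p_0\rangle>0$. After multiplying $\psi$ by a small positive rational, we get $\mathbb E_Q\ln w_0>0$.

For each bet and each $j_0\ge j_*$ with $2^{j_0}\ge k$, apply Lemma 5 with $\eta=1$, $A=B_{j_0}$, and $G$ equal to the sum of $\ln w_t$ over the last $2^{j_0}$ rounds. Condition (6) holds because $3^{j}e^{-B_j}\le1$. The resulting function $f$ has mean at most 0 under every stationary law, and mean 0 under honest ones. Moreover,
$$\mathbb E_Qf\le-\mathbb E_Q\ln w_0+2^{-j_0}B_{j_0}+\sum_{j>j_0}2^{-j}b_j .$$
For each dishonest $Q$, the right side is negative for some bet and all large $j_0$.

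*The audit.* In the series (7) for $f$, the term with index $j\ge j_0$ depends on at most the last $2^{j+1}$ rounds. Select the term $j_0$ with probability $\tau_{j_0}/2$, and the term $j>j_0$ with probability $2^{-j}\beta_j/4$. Read $2^{j+1}$ rounds and pay the selected term divided by its probability. With the remaining probability, read one round and pay 0. Terms with $\beta_j=0$ vanish, so the score is $f$.

These payments are bounded, since $0\le\rho_j\le C\beta_j$. Given $n\ge1$, let $j\ge j_0$ be least with $2^{j+1}>n$. By (5), $\Pr(N>n)\le\tau_j\le\Pr(M>n)$.

Finally, enumerate these audits, rescale the payments of each into $[-1,1]$, and run the $\ell$th with probability $2^{-\ell}$. The mixture has look-back at most $M$ and is manipulation-proof. ∎

**Theorem 6.** *For every $\varepsilon\in(0,1/d)$ there is a manipulation-proof audit of depth at most 1, at every interior point, such that*
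$$r(a,a)-r(a,q)\ge\mathrm{KL}(q\|a)-\varepsilon$$
*for all $q\in\Delta$ and all $a$ whose coordinates are at least $\varepsilon$.*

*Proof.* Fix $\eta\in(0,1]$. By compactness, there is a finite set $\Gamma$ of interior points with $\min_{\theta\in\Gamma}\mathrm{KL}(q\|\theta)\le\eta$ for all $q$. Apply Lemma 5 with $A=\ln(1/\eta)$, $b_j=b=\ln(2+\eta)$, and
$$G=\ln\Big(\frac1{|\Gamma|}\sum_{\theta\in\Gamma}\prod_t\frac{\theta(y_t)}{p_t(y_t)}\Big).$$
The product runs over those of the last $2^{j_0}$ rounds in which all coordinates of $p_t$ are at least $\varepsilon$. Condition (6) holds with equality. For $a$ and $q$ as in the statement,
$$-\mathbb E_{P_{a,q}}f\ge\mathrm{KL}(q\|a)-\eta-2^{-j_0}(\ln|\Gamma|+A+b).$$
Choose $j_0\ge1$ so that the last term is at most $\eta$.

Let $D=4+2\ln(1/\varepsilon)$, and use the following audit.

- With probability $1/2$, read $2^{j_0}$ rounds and pay $2\ln(1/\varepsilon)-2^{1-j_0}g_{j_0}$.
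- With probability $2^{-j}b/D$, for each $j>j_0$, read $2^j$ rounds and pay $D\rho_j/b$.
- With probability $\eta/D$, run the audit of Section 5 and add 3 to its payment.
- Otherwise, read one round and pay 0.

The listed probabilities sum to less than 1. All payments lie in $[0,D]$, because $G\le2^{j_0}\ln(1/\varepsilon)$. The score is $f+(\eta/D)f^*$ plus a constant. So the audit is manipulation-proof, and $r(a,a)-r(a,q)\ge\mathrm{KL}(q\|a)-2\eta$.

Since $\sum_j2^{-j}\min(2^j,m)=\log_2m+O(1)$, the depth is at most $\log_2(2+\eta)+4\eta$. Divide the payments by this number, which tends to 1 as $\eta\to0$. As $\mathrm{KL}(q\|a)\le\ln(1/\varepsilon)$, a small enough $\eta$ gives the claim. ∎

Holding the forecast fixed gives an exact regularity threshold in ergodic optimization. For a function $g$ on the one-sided full shift, let $\operatorname{var}_ng$ be its largest oscillation on a cylinder of length $n$. An invariant measure is *maximizing* if it maximizes the integral of $g$ among invariant probability measures.

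**Corollary 7.** *Let $\omega_n>0$ decrease to 0. A fully supported Bernoulli measure is the unique maximizing measure of some $g$ with $\operatorname{var}_ng=O(\omega_n)$ if and only if*
$$\liminf_{m\to\infty}\frac1{\ln m}\sum_{n\le m}\omega_n>0 .$$

*Proof.* Identify the full shift with the records whose forecasts all equal $a$. The only honest stationary law on these records is the Bernoulli measure $P_{a,a}$. For sufficiency, apply Theorem 5 with $\Pr(M>n)=\omega_n/\omega_1$, and use (1).

For necessity, rescale $g$ into $[0,1]$. Draw $\xi$ uniformly from $[0,1]$, read until $\mathbf 1\{\xi<g(x)\}$ is determined, and pay that amount. This audit has score $g$, satisfies (4), and has $\Pr(N>n)\le\operatorname{var}_ng$. If the limit inferior were 0, its depth would be 0. The proof of Theorem 2 would then make every Bernoulli measure maximizing. ∎

## 7 Related Work

Proper scoring rules are surveyed by Gneiting and Raftery (2007). Their failure when reports drive decisions was studied by Othman and Sandholm (2010), and Chen et al. (2014) restore truthfulness by randomizing the decision. The works closest to ours are Chan (2022), who proposed combining scores with audits, and Boeken et al. (2025), who pay an unbiased estimate of a divergence. Theorem 3 obtains a cost of that kind from a single dependent trajectory, while the expert adapts its forecasts. Oesterheld et al. (2023) obtain approximate honesty for two outcomes, with stakes that vary exponentially and with preferences among fixed points. Their impossibility for three outcomes concerns proper rules applied to one round, so it is consistent with Corollary 4.

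Performative prediction was formalized by Perdomo et al. (2020) and extended to worlds with state by Brown et al. (2022). Perdomo (2025) and Farina and Perdomo (2026) give learning procedures that reach calibrated or stable predictions under general performativity. These results prescribe an algorithm for the predictor. We instead design a reward for a predictor that optimizes with full knowledge of its influence.

Judging forecasts by calibration goes back to Dawid (1982), and Sandroni (2003) shows that finite tests that pass the truth can be passed without knowledge. Haghtalab et al. (2024) ask for truthful calibration measures when forecasts do not affect outcomes. Gokul et al. (2026) prove that exact truthfulness is incompatible with completeness and soundness at finite horizons, and obtain approximate truthfulness by subtracting a sampling threshold. Proposition 1 is in the same spirit. Our refunds act as such a threshold at every scale, which gives exactness in steady state.

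Several of our tools are borrowed. The statistic $Z_k$ is a kernel calibration error (Vovk et al., 2005; Kumar et al., 2018). Sampling one term of a telescoping series is the debiasing method of Rhee and Glynn (2015). The map $(s',s'')\mapsto(s'+s''-1)_+$ and its analysis by exponential moments come from statistical physics (Collet et al., 1984; Derrida and Retaux, 2014). The atypical stretches of logarithmic length in Theorem 2 are those of Erdős and Rényi (1970).

In ergodic optimization, Jenkinson (2006) showed by convexity arguments that every ergodic measure is the unique maximizing measure of some continuous function. Such arguments also yield a continuous manipulation-proof score, with no formula and no bound on its memory. Huang et al. (2026) give an explicit function for Lebesgue measure under the doubling map. Summable variation is a classical obstruction to a fully supported unique maximizer (see Bousch, 2001). Corollary 7 shows that the obstruction extends further for Bernoulli measures, for example to $\omega_n=1/(n\ln n)$. We know of no earlier statement of the exact threshold.

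## 8 Conclusion

A track record is enough to reward honesty without rewarding influence. One bounded audit does this in every world, exactly in steady state and up to a logarithm on every finite window. Such audits exist precisely when their truncated mean length grows at least logarithmically, and that rate of growth determines the largest cost they can impose.

The results have limitations. First, exact indifference concerns reward per round. An expert who discounts may still pursue transient gains, and Proposition 1 shows that no scheme removes them all. Second, honesty is relative to the public record. An expert who secretly foresees fair coin flips and reports $1/2$ produces an honest record, so no manipulation-proof audit can strictly reward disclosure. Third, an honest forecast describes the world after the announcement. Outside models such as drift, it need not reveal what would have happened without one. Finally, we have not optimized the numerical constants in Theorem 3, and practical use would require better ones.

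## A Appendix

### A.1 Omitted Proofs

**Lemma 1.** *Let $\phi$ be continuous. For any policies $\pi_T$, let $Q_T$ be the law of the record at a uniformly random time in $\{1,\dots,T\}$. Every weak limit point of $Q_T$ is a steady state. The steady states form a compact set, and $\phi$ has an honest policy and an honest steady state.*

*Proof.* For continuous $\psi$, telescoping gives $|\mathbb E_{Q_T}[\psi(x_0)-\psi(x_{-1})]|\le2\|\psi\|_\infty/T$. So limit points are stationary. A stationary law is a steady state exactly when
$$\mathbb E[\psi(x_{-1},p_0)(y_0-\phi(x_{-1},p_0))]=0$$
for all continuous $\psi$. These identities hold for $Q_T$ and are preserved by weak limits. This proves the first claim and compactness.

By Brouwer's theorem, $\phi(x,\cdot)$ has a fixed point for each $x$. The fixed-point correspondence has a compact graph, so it has a Borel selection. This selection is an honest policy. For that policy, the identity $\mathbb E_{Q_T}\|\phi(x_{-1},p_0)-p_0\|^2=0$ passes to any limit point. ∎

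**Lemma 2.** *For an incentive-compatible audit and any $a\in\Delta$, inequality (4) holds, and $r(a,q)<r(a,a)$ for all $q\ne a$.*

*Proof.* We first show that $r(H)\le r(a,a)$ for every honest stationary law $H$. For $\varepsilon>0$, the only honest steady state of the world $\phi_\varepsilon$ in (2) is $P_{a,a}$. So every steady state of $\phi_\varepsilon$ earns at most $r(a,a)$.

Fix $n$, and generate a string $w$ of $n$ rounds as follows. Draw each forecast from its conditional law under $H$ given the earlier rounds of the string, and draw each outcome from $\phi_\varepsilon$. Since $H$ is honest, the law of $w$ is within $n\varepsilon$ of the $n$-round marginal of $H$ in total variation.

Concatenate independent copies of $w$ and shift the result by a uniformly random phase. This gives a steady state of $\phi_\varepsilon$ whose reward is at least $\mathbb EF^-(w)/n$. Letting $\varepsilon\to0$ gives $\mathbb E_HF^-(w)/n\le r(a,a)$. By (3), $r(H)\le r(a,a)$.

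It follows that every steady state of a continuous world earns at most $r(a,a)$, and strictly less if it is dishonest. This applies to $P_{a,q}$ in the constant world $\phi=q$.

Finally, let $Q$ be stationary with all forecasts equal to $a$. There is a stationary Markov chain of order $n-1$ on outcomes with the same $n$-round marginal as $Q$. With forecast $a$, it is a steady state of a world that depends only on the last $n-1$ outcomes, and this world is continuous. Hence $\mathbb E_QF^-(w)/n\le r(a,a)$, and (3) gives (4). ∎

**Lemma 3.** *On every record, $s_k(I)\ge Z_k(I)/2520$ for every block $I$.*

*Proof.* Write $s=s_k$ and $z=Z_k/84$. We must show that $s\ge z/30$. If $z(I)<2$, then $s(I)\ge z(I)$. It remains to prove, by induction on $|I|$, that
$$z(I)\ge2\quad\Longrightarrow\quad s(I)\ge1+z(I)/30 .$$
Single rounds have $z\le1/42$, so the base case is empty. If $2\le z(I)\le30$, then $s(I)\ge2$ and we are done.

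Suppose that $z(I)>30$, so that $s(I)\ge3$. Label the halves so that $z(I')\ge z(I'')$. The inequality $\|u+v\|^2\le(1+\gamma)\|u\|^2+(1+1/\gamma)\|v\|^2$, with $\gamma=1$ and $\gamma=1/5$, gives
$$z(I)\le z(I')+z(I''),\qquad z(I)\le\tfrac35z(I')+3z(I'').$$
In particular $z(I')\ge2$. If also $z(I'')\ge2$, the induction hypothesis and the first inequality give
$$s(I)\ge s(I')+s(I'')-1\ge1+z(I)/30.$$
Otherwise, the second inequality gives $\frac35z(I')\ge z(I)-6$. We also have $s(I)\ge s(I')-1\ge z(I')/30$. Averaging this bound with $s(I)\ge3$,
$$s(I)\ge\frac25\cdot3+\frac35\cdot\frac{z(I')}{30}\ge\frac65+\frac{z(I)-6}{30}=1+\frac{z(I)}{30}.\qquad∎$$

**Lemma 4.** *If the forecasts in a block $I$ are almost surely honest, then the conditional expectation of $4^{s_k(I)}$, given the record before $I$, is at most 2.*

*Proof.* All expectations are conditional on the record before $I$. For $t\in I$, the $e^k_t$ are martingale differences with $\mathbb E\|e_t^k\|^2=1-\mathbb E\|p_t\|^2\le1$. So $\mathbb EZ_k(I)\le1$.

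We use induction on $|I|$. For a single round, $s_k(I)\le1/42$. Otherwise put $\sigma=s_k(I')+s_k(I'')$ and $u=\min(3,Z_k(I)/84)$. Conditioning on the first half and applying the induction hypothesis twice gives $\mathbb E4^\sigma\le4$.

We have $4^{(\sigma-1)_+}-1\le(4^\sigma-1)/4$. By convexity on $[0,3]$, we also have $4^u-1\le21u$. Since $s_k(I)=\max\{(\sigma-1)_+,u\}$,
$$\mathbb E4^{s_k(I)}-1\le\frac{4-1}4+\frac{21}{84}=1.\qquad∎$$

**Lemma 5.** *Let $j_0\ge1$, $A\ge0$ and $\eta\in(0,1]$. Let $b_j\ge0$ satisfy $\sum_{j>j_0}2^{-j}b_j<\infty$ and*
$$\mu_j:=(2+\eta)^{j-j_0}\exp\Big(-A-\sum_{i=j_0+1}^jb_i\Big)\le\eta\quad\text{for all }j\ge j_0.\tag{6}$$
*Let $G$ be a bounded Borel function of the record such that $\mathbb E[e^{G(x_0)}\mid x_{-2^{j_0}}]\le1$ under every honest stationary law. Put $g_{j_0}=(G-A)_+$, and for $j>j_0$ put*
$$\sigma_j(x_t)=g_{j-1}(x_t)+g_{j-1}(x_{t-2^{j-1}}),\qquad\rho_j=\min(b_j,\sigma_j),\qquad g_j=\sigma_j-\rho_j .$$
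*Define*
$$f=-2^{-j_0}g_{j_0}+\sum_{j>j_0}2^{-j}\rho_j.\tag{7}$$
*Then every stationary $Q$ satisfies $\mathbb E_Qf\le0$, with equality if $Q$ is honest, and*
$$\mathbb E_Qf\le-2^{-j_0}(\mathbb E_QG-A)+\sum_{j>j_0}2^{-j}b_j .$$
*If $G$ depends only on the last $2^{j_0}+k$ rounds, then $g_j$ and $\rho_j$ depend only on the last $2^j+k$ rounds.*

*Proof.* The last inequality follows from $g_{j_0}\ge G-A$ and $\rho_j\le b_j$. The last sentence follows by induction. By stationarity,
$$2^{-j}\mathbb E_Qg_j=2^{-(j-1)}\mathbb E_Qg_{j-1}-2^{-j}\mathbb E_Q\rho_j .$$
The series (7) converges uniformly, so $\mathbb E_Qf=-\lim_j2^{-j}\mathbb E_Qg_j\le0$.

Let $Q$ be honest. We claim that $\mathbb E[e^{g_j(x_0)}\mid x_{-2^j}]\le1+\mu_j$. For $j=j_0$, this follows from $e^{(G-A)_+}\le1+e^{G-A}$. For $j>j_0$, we have $e^{g_j}-1\le e^{-b_j}(e^{\sigma_j}-1)$. Conditioning first on $x_{-2^{j-1}}$ and using the induction hypothesis twice,
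$$\mathbb E[e^{g_j(x_0)}-1\mid x_{-2^j}]\le e^{-b_j}\big((1+\mu_{j-1})^2-1\big)\le e^{-b_j}(2+\eta)\mu_{j-1}=\mu_j .$$
Thus $\mathbb E_Qg_j\le1$ for all $j$, and $\mathbb E_Qf=0$. ∎
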